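\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\spo}{\mathrm{sp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\M}{\mathcal{M}}

\title{Polynomial-Time Model Selection for Sparse Gaussian\\ Causal Models with Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear Gaussian structural equation models with correlated errors whose graph is acyclic and bow-free. Their parameters are generically identifiable when the graph is known, but learning the graph has relied on exhaustive search, or on local methods without a global guarantee. We show that if every variable has at most $k$ parents and is confounded with at most $k$ others, then a generic covariance matrix of $p$ variables yields, in time $p^{O(k^2)}$ for fixed $k$, the exact skeleton, the unshielded colliders, and equations that determine the model. This holds even when the distribution has no conditional independence. As in the Bolasso, we intersect the supports of many estimates, none of which can lose a true edge. Polynomially many estimates suffice because of a structural result: whatever the depth of the graph, each structural equation can be computed from the covariances of $O(k^2)$ variables. When the skeleton has $O(\log p)$ triangles, we also obtain a sparsest bow-free representation in polynomial time. A bootstrap version of the procedure is consistent and needs no threshold.
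\end{abstract}

\section{Introduction}

Linear structural equation models with correlated errors are a standard way to account for hidden confounders. They are described by a mixed graph, where a directed edge is a direct effect and a bidirected edge is a correlation between two errors. The graph is \emph{bow-free} if no pair of variables carries both. For acyclic bow-free graphs, the parameters are generically identifiable~\cite{brito}, and the likelihood can be optimized by iterative conditional fitting~\cite{ricf}.

Much less is known when the graph must be learned. Nowzohour et al.~\cite{nowzohour} proposed a greedy search, and later work uses continuous optimization~\cite{bhattacharya,zhou}. Asiaee et al.~\cite{asiaee} recently showed that the sparsest representations of a generic bow-free model form a finite set containing the true one; their algorithm is guaranteed to reach one only from a nearby start. Whether two \emph{given} bow-free graphs define the same algebraic model can be decided efficiently~\cite{ommen}. Polynomial-time learning is possible for the subclass of maximal ancestral graphs of bounded degree~\cite{claassen}, where each missing edge is a conditional independence, and non-Gaussian errors make the whole graph identifiable from higher moments~\cite{wang}. For Gaussian bow-free models, to our knowledge, no correct polynomial-time algorithm was known, even for the skeleton of a graph of bounded degree.

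Conditional independence is not enough for this class. Consider the graph with edges
\begin{equation}\label{eq:example}
i \to i+1 \quad\text{and}\quad i \leftrightarrow i+2 \quad \text{for all } i .
\end{equation}
Any two vertices $i<j$ are joined by a path whose inner vertices are colliders and ancestors of $j$, so no set separates them~\cite{richardson}. Methods based on independence tests therefore return the complete graph, although there are only $2p-3$ edges.

In this paper, we solve the model selection problem for sparse bow-free graphs. Our procedure shares a principle with the Bolasso of Bach~\cite{bach}: if every estimate in a family keeps all the relevant variables, and each irrelevant variable is dropped by some estimate, then the intersection of the supports is exact. In Section~\ref{sec:intersection}, we find such a family, made of recursive instrumental regressions. Our replications vary the regressors, whereas the Bolasso varies the observations. The family is exponentially large, so, as in the high-dimensional Bolasso, we intersect only within the output of a screening step. The screening rests on our main structural result, given in Section~\ref{sec:screening}. The algorithm and its guarantee (Proposition~\ref{prop:main}) are in Section~\ref{sec:algorithm}. In Section~\ref{sec:samples}, we pass from covariance matrices to samples by requiring a consensus of bootstrap replications.

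Several graphs may define the same model. We always identify the model, but we obtain a graph representing it in polynomial time only under a further condition, stated in Section~\ref{sec:orientation}.

\paragraph{Notations}
Let $V=\{1,\dots,p\}$, and let $(\delta_u)_{u\in V}$ be the canonical basis of $\mathbb{R}^p$. For a covariance matrix $\Sigma=(\sigma_{uv})$, we write $\langle e,f\rangle=e^\top\Sigma f$. The parents of $u$ are $\pa(u)=\{a: a\to u\}$ and its spouses are $\spo(u)=\{a: a\leftrightarrow u\}$. The \emph{skeleton} $E$ is the set of adjacent pairs. A \emph{triple} $(u,a,v)$ consists of two distinct edges $ua$ and $av$. It is a \emph{collider} if both have an arrowhead at $a$, and it is \emph{unshielded} if $u$ and $v$ are not adjacent. From now on, ``bow-free'' includes the absence of directed cycles.

\paragraph{Linear models with correlated errors}
Given a mixed graph $G$, we consider $x=\Lambda x+\varepsilon$, where $\varepsilon$ is centered Gaussian with positive definite covariance $\Omega$. Here $\Lambda_{ua}=0$ unless $a\to u$, and $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. The covariance of $x$ is
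\begin{equation}\label{eq:model}
\Sigma=(I-\Lambda)^{-1}\,\Omega\,(I-\Lambda)^{-\top},
\end{equation}
a polynomial in the vector $\theta$ of free entries of $(\Lambda,\Omega)$. We denote by $\M(G)$ the set of these matrices, and by $\theta_0$ the parameter $(\Lambda,\Omega)=(0,I)$. The \emph{true residual} of $u$ is $r_u=\delta_u-\sum_a\Lambda_{ua}\delta_a$, so that $r_u^\top x=\varepsilon_u$ and $\langle r_u,r_v\rangle=\Omega_{uv}$.

\section{Skeleton Estimation by Intersection}\label{sec:intersection}

We work under three assumptions:
\begin{itemize}
\item[(\textbf{A1})] \emph{Bow-free model}: $\Sigma$ is given by Eq.~(\ref{eq:model}) for an unknown bow-free graph $G$.
\item[(\textbf{A2})] \emph{Sparsity}: each vertex has at most $k$ parents and at most $k$ spouses, where $k\geqslant 1$. The number of children is arbitrary.
\item[(\textbf{A3})] \emph{Generic parameters}: $\theta$ is not a root of any nonzero polynomial with rational coefficients.
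\end{itemize}
Assumption (A3) holds for Lebesgue-almost every $\theta$, and plays the role of faithfulness. We assume no known causal order, no equality of variances, and no bound on the size of the coefficients. Until Section~\ref{sec:samples}, the input is $\Sigma$ itself, and we count arithmetic operations and tests of equality to zero.

\subsection{Recursive instrumental fits}

Let $u\in V$ and $P\subset V\setminus\{u\}$, and let $f_1,\dots,f_{|P|}$ be vectors, called instruments. If the matrix $(\langle f_i,\delta_a\rangle)_{i,\,a\in P}$ is invertible, we denote by $\IV(u,P,(f_i))$ the unique vector
\[
e\in\delta_u+\mathrm{span}\{\delta_a: a\in P\}\quad\text{such that}\quad \langle f_i,e\rangle=0\ \text{ for all } i .
\]
For $P=\varnothing$ this is $\delta_u$. In a bow-free graph, $r_u$ is orthogonal to $r_a$ for every parent $a$, so the residuals of the parents can serve as instruments. This is the standard way to identify the parameters of a known graph~\cite{brito,foygel}. We apply it with arbitrary, and mostly wrong, sets of parents.

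A \emph{fit} $T$ for $u$ is a finite tree, defined recursively. It consists of a set of regressors $P\subset V\setminus\{u\}$ and, for each $a\in P$, a fit $T_a$ for $a$ whose own set of regressors does not contain $u$. Its residual is
\[
e_T=\IV\big(u,P,(e_{T_a})_{a\in P}\big).
\]
A vertex may occur many times in the tree, with different regressors each time. Every bow-free graph defines one fit for each vertex, by taking parents as regressors, but most fits come from no graph.

Let $T$ and $T'$ be fits for $u\neq v$, with regressors $P$ and $P'$. If $v\notin P$ and $u\notin P'$, we define the rational function
\[
g_{T,T'}(\Sigma)=\langle e_T,e_{T'}\rangle ,
\]
and we say that $(T,T')$ \emph{drops} the pair $uv$ if $g_{T,T'}(\Sigma)=0$. A \emph{replication} is a choice of one fit for each vertex. Its \emph{support} is the set of pairs that it does not drop.

\subsection{True edges are always selected}

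The errors of a replication are one-sided (see proof in Appendix~\ref{app:intersection}):

\begin{proposition}\label{prop:onesided}
Assume (A1) and (A3). The residual of every fit is well defined, and:
\begin{itemize}
\item[(a)] The support of every replication contains $E$. The support of the replication defined by $G$ is equal to $E$.
\item[(b)] If $(T,T')$ drops $uv$, then $g_{T,T'}$ vanishes at every point of $\M(G)$ where it is defined. Moreover, a triple $(u,a,v)$ of $G$ is a collider if and only if $a\notin P\cup P'$.
\item[(c)] Every bow-free graph $G'$ with $\Sigma\in\M(G')$ has a skeleton that contains $E$.
\end{itemize}
\end{proposition}

Equivalent bow-free graphs were already known to share their skeleton and unshielded colliders~\cite{nowzohour,ommen}. What we need is that one-sidedness survives when the fits are not consistent with any graph. We can then drop each missing edge separately, with no search over graphs.

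The skeleton is thus the intersection of the supports of any family of replications that contains the true one. The difficulty is to find a small such family. The true fit of $u$ involves all ancestors of $u$, and so exponentially many choices of regressors.

\section{Screening with Short Schemes}\label{sec:screening}

The residuals of the parents are not the only valid instruments: the residual of any other vertex that is not a spouse is one too. This freedom is used to identify parameters in known graphs~\cite{foygel,chen}. We show that it also keeps the whole recursion within a bounded set of variables.

A \emph{scheme} is a sequence $(w_i,P_i,Y_i)$, $i=1,\dots,\ell$, with distinct vertices $w_i$ and sets
\[
P_i\subset V\setminus\{w_i\},\qquad Y_i\subset\{w_1,\dots,w_{i-1}\},\qquad |Y_i|=|P_i|\leqslant k .
\]
It computes $e_{w_i}=\IV(w_i,P_i,(e_y)_{y\in Y_i})$ in order, and fails if one of the matrices is singular. Otherwise its output is the \emph{candidate} $(w_\ell,P_\ell,e_{w_\ell})$. Its \emph{size} is the number of vertices in $\bigcup_i(\{w_i\}\cup P_i)$. We have (see proof in Appendix~\ref{app:screening}):

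\begin{proposition}\label{prop:short}
Assume (A1--3), and let $N=\frac32k(k+1)+1$. For every vertex $u$, some scheme of size at most $N$ has output $(u,\pa(u),r_u)$.
\end{proposition}

Each structural equation is therefore a rational function of an $N\times N$ principal submatrix of $\Sigma$, with degree bounded in terms of $k$. Neither $p$ nor the depth of the graph enters these bounds.

The idea is as follows. Instruments for $u$ must reach $\pa(u)$ along disjoint directed paths. Vertices near the top of the graph have residuals that are cheap to compute. If they do not supply enough paths, they are cut off from $\pa(u)$ by a bottleneck of fewer than $k$ vertices. The same instruments then identify the vertices just below that bottleneck, however far down it lies, and these vertices supply a further path. This can happen at most $k$ times. The proof also keeps enough spare instruments for each vertex to avoid its own spouses.

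Note that schemes, unlike fits, may lose true edges. Using $\delta_v$ as an instrument for $u$ makes the result orthogonal to $\delta_v$, whether or not $u$ and $v$ are adjacent. We therefore use schemes only to propose candidates.

\section{The Two-Step Procedure}\label{sec:algorithm}

\subsection{Selecting the model}

\paragraph{Screening}
Run all schemes of size at most $N$, and collect their outputs in a list $\mathcal{L}$.

\paragraph{Intersection within the list}
\emph{Accept} a candidate $(u,P,e)\in\mathcal{L}$ if, for each $a\in P$, there is an already accepted candidate $(a,P_a,e_a)$ with $u\notin P_a$ and $\langle e_a,e\rangle=0$. Record these candidates as its witnesses, and repeat until nothing more is accepted. Then start from the complete graph, and remove $uv$ whenever two accepted candidates $(u,P,e)$ and $(v,P',e')$ satisfy
\begin{equation}\label{eq:drop}
v\notin P,\qquad u\notin P',\qquad \langle e,e'\rangle=0 .
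\end{equation}
Let $\hat E^\cap$ be the set of remaining pairs.

\medskip
An accepted candidate is the residual of a fit, namely its tree of witnesses. Fits of any depth are explored in this way, but only those whose residuals stay in $\mathcal{L}$. This gives our main result (see proof in Appendix~\ref{app:main}):

\begin{proposition}\label{prop:main}
Assume (A1--3). The procedure uses at most $C_k\,p^{3k^2+3k+2}$ operations, with $C_k=2^{O(k^3\log(2k))}$, and returns:
\begin{itemize}
\item[(a)] the skeleton, that is, $\hat E^\cap=E$;
\item[(b)] the unshielded colliders of $G$;
\item[(c)] for each $uv\notin E$, an arithmetic circuit for a rational function $g_{uv}$, such that $\M(G)$ coincides, in a neighborhood of $I$, with the set of common zeros of the $g_{uv}$.
\end{itemize}
\end{proposition}

The Zariski closure of $\M(G)$ is the closure of its intersection with any neighborhood of $I$. Hence (c) determines $G$ up to algebraic equivalence, in the sense of~\cite{ommenmooij}.

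Each quantity tested by the procedure involves at most $2N$ variables, and takes a number of operations that depends only on $k$. The running time is thus polynomial in the bit model too. Moreover, a run makes finitely many tests, so the conclusions hold for all $\theta$ outside the zero set of a single nonzero polynomial, which depends on $G$ and $k$.

Finally, the inclusion $E\subset\hat E^\cap$ does not use (A2). When $k$ is unknown, we can try $k=1,2,\dots$ and stop as soon as $\hat E^\cap$ has maximum degree at most $k$. At that point (A2) holds, so the output is exact. This happens at the latest when $k$ reaches the maximum degree of $G$.

\subsection{Finding a sparsest representation}\label{sec:orientation}

By Proposition~\ref{prop:onesided}(c), $E$ is the skeleton of every sparsest bow-free representation of $\Sigma$. To exhibit one, it remains to orient the edges.

An end of an edge is a \emph{known arrowhead} if it lies at the middle of an unshielded collider. It is a \emph{known tail} if it forms an unshielded non-collider with a known arrowhead. A shielded triple is \emph{undecided} unless, at its middle vertex, it has a known tail or two known arrowheads. Let $\tau$ be the number of undecided triples. We have (see proof in Appendix~\ref{app:orientation}):

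\begin{proposition}\label{prop:orientation}
Assume (A1--3). With $O(2^\tau p^4)$ further operations, we can compute a bow-free graph $G'$ with skeleton $E$, and parameters $(\Lambda',\Omega')$ on $G'$ that represent $\Sigma$.
\end{proposition}

Since $\tau$ is at most three times the number of triangles, this is polynomial for every skeleton with $O(\log p)$ triangles, whatever the orientation of its edges. That covers almost all regular skeletons of a fixed degree~\cite{bollobas}. It also covers the graph in Eq.~(\ref{eq:example}), which has $p-2$ triangles but undecided triples only at its first two and last two vertices.

\section{Consistency through the Bootstrap}\label{sec:samples}

We now observe $n$ independent copies of $x$, with empirical second-moment matrix $\hat\Sigma$. Our procedures branch only on whether certain rational functions $\varphi$ vanish at $\Sigma$. These functions have very different scales. When $\varphi(\Sigma)=0$, the gradient may vanish too, so the rate at which $\varphi(\hat\Sigma)$ tends to zero is unknown. The consensus rule of~\cite{bach} lets us avoid choosing thresholds.

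Let $\Sigma^*_1,\dots,\Sigma^*_m$ be the second-moment matrices of $m$ independent samples of size $n$ from $\mathcal{N}(0,\hat\Sigma)$. We run the procedure on all $m+1$ matrices at once, and declare $\varphi$ nonzero if and only if
\begin{equation}\label{eq:consensus}
|\varphi(\Sigma^*_i)-\varphi(\hat\Sigma)|<|\varphi(\hat\Sigma)|\qquad\text{for all } i=1,\dots,m .
\end{equation}
In that case all $m+1$ values are nonzero, so we may divide by them. We have (see proof in Appendix~\ref{app:samples}):

\begin{proposition}\label{prop:samples}
Assume (A1--3), with $G$ and $\theta$ fixed. Let $n\to\infty$ and $m\to\infty$, with $\log m=o(n)$. With probability tending to one, the rule in Eq.~(\ref{eq:consensus}) leads to the same skeleton, colliders, equations and graph $G'$ as in Propositions~\ref{prop:main} and~\ref{prop:orientation}.
\end{proposition}

The running time is multiplied by $m+1$. As for the Bolasso, $m$ must grow so that spurious quantities are removed, but not so fast that true ones are lost. Note that the result is pointwise in $\theta$. It gives no sample size uniform in $p$, since distant instruments may be weak.

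\section{Conclusion}

We have shown that sparse Gaussian bow-free models can be selected in polynomial time, by intersecting the supports of instrumental fits within a list of polynomial size. This extends polynomial-time recovery of the skeleton from maximal ancestral graphs to a class that may have no conditional independence at all.

Several questions remain. We do not know whether the factor $2^\tau$ in Proposition~\ref{prop:orientation} can be removed. The exponent of $p$ is too large for practical use, and it would be natural to try to reduce it from $O(k^2)$ to $O(k)$. Sample size bounds for growing $p$ would require schemes that favor strong instruments.

\appendix

\section{Linkage results}\label{app:linkage}

Fix a directed acyclic graph on $V$ and a set $B\subset V$. Paths are directed, and may have length zero. For $Y\subset V$, let $\rho(Y)$ be the largest number of vertex-disjoint paths from $Y$ to $B$. We use two classical facts:
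\begin{itemize}
\item $\rho$ is the rank function of a matroid on $V$~\cite{mason}, with $\rho(V)=\rho(B)=|B|$.
\item By Menger's theorem, $\rho(Y)$ is the smallest size of a set that meets all paths from $Y$ to $B$.
\end{itemize}
The closure of $Y$ is $\cl(Y)=\{v:\rho(Y\cup\{v\})=\rho(Y)\}$. We say that $Y$ is \emph{linked onto} $P$ if $|Y|=|P|$ and there are $|P|$ vertex-disjoint paths from $Y$ to $P$. The next lemma is the usual description of the minimum cut closest to $B$ (see, e.g.,~\cite{kratsch}).

\begin{lemma}\label{lem:cut}
Let $X=\cl(Y)$, and let $K(X)$ be the set of vertices of $X$ that are in $B$ or have a child outside $X$. Then $|K(X)|=\rho(X)$, and a subset of $Y$ is linked onto $K(X)$ by paths contained in $X$.
\end{lemma}

\begin{proof}
Write $K=K(X)$. A vertex of $X\setminus K$ is not in $B$ and has all its children in $X$. Thus every path from $X$ to $B$ meets $K$, and stays in $X$ until it does. This gives $|K|\geqslant\rho(X)$.

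Let $S$ be a set of size $\rho(X)$ that meets all paths from $X$ to $B$. Every $c\notin X$ has a path to $B$ avoiding $S$, since otherwise $\rho(X\cup\{c\})\leqslant|S|$. Suppose that $z\in K\setminus S$. Then $z$ is in $B$ or has a child $c\notin X$. In both cases $z$ has a path to $B$ avoiding $S$, a contradiction. Hence $K\subset S$, and $|K|=\rho(X)=\rho(Y)$.

Take $\rho(Y)$ disjoint paths from $Y$ to $B$, and stop each at its first vertex in $K$. These paths lie in $X$ and end at all the vertices of $K$.
\end{proof}

\begin{lemma}\label{lem:instrument}
Assume (A1) and (A3). If $Y\subset V\setminus(\spo(w)\cup\{w\})$ is linked onto $\pa(w)$ in the directed part of $G$, then $r_w=\IV(w,\pa(w),(r_y)_{y\in Y})$.
\end{lemma}

\begin{proof}
We have $\langle r_y,r_w\rangle=\Omega_{yw}=0$ for $y\in Y$, so we only need invertibility. The relevant matrix has entries $\mathrm{cov}(\varepsilon_y,x_a)$, for $y\in Y$ and $a\in\pa(w)$. Take $\Omega=I$, and $\Lambda$ equal to one on the edges of the linking paths and zero elsewhere. The matrix is then a permutation matrix. Its determinant is therefore a nonzero polynomial in $\theta$, and (A3) applies.
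\end{proof}

\section{Proof of Proposition~\ref{prop:onesided}}\label{app:intersection}

\begin{lemma}\label{lem:expansion}
The residual of every fit is defined for $\Sigma$ near $I$. Let $T$ and $T'$ be fits for $u\neq v$, with $v\notin P$ and $u\notin P'$. As $h=\|\Sigma-I\|\to0$,
\begin{equation}\label{eq:expansion}
g_{T,T'}(\Sigma)=\sigma_{uv}-\sum_{a\in P\cup P'}\sigma_{ua}\sigma_{av}+O(h^3).
\end{equation}
\end{lemma}

\begin{proof}
We first show, by induction on the tree, that $e_T=\delta_u-\sum_{a\in P}\lambda_a\delta_a$ with $\lambda_a=\sigma_{ua}+O(h^2)$. The system that defines $\lambda$ has matrix $(\langle e_{T_a},\delta_b\rangle)_{a,b\in P}=I+O(h)$. Its right-hand side is $\langle e_{T_a},\delta_u\rangle=\sigma_{au}+O(h^2)$, because $u$ is not a regressor of $T_a$. The claim follows.

With the same notation for $T'$,
\[
g_{T,T'}=\sigma_{uv}-\sum_{a\in P}\lambda_a\sigma_{av}-\sum_{b\in P'}\lambda'_b\sigma_{ub}+\sum_{a\in P,\,b\in P'}\lambda_a\lambda'_b\sigma_{ab}.
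\]
The covariances in the first two sums are off-diagonal, hence $O(h)$. Up to $O(h^3)$, the three sums are therefore the sums of $\sigma_{ua}\sigma_{av}$ over $P$, over $P'$ and over $P\cap P'$.
\end{proof}

By induction on the tree, each determinant that occurs in a fit is a rational function of $\theta$ with rational coefficients, equal to one at $\theta_0$. By (A3) it is nonzero at $\theta$, so all residuals are defined.

Now let $(\Lambda',\Omega')$ be any representation of $\Sigma$ on a bow-free graph $G'$. The rows of $I-\Lambda'$ solve the linear systems of the fits defined by $G'$. By induction along a topological order of $G'$, they are the residuals of these fits. Hence the replication defined by $G'$ drops every pair that is not adjacent in $G'$.

\emph{(a)} Let $uv\in E$, and let $T,T'$ be fits for $u,v$ with $v\notin P$ and $u\notin P'$. Starting from $\theta_0$, give the value $t$ to the parameter of the edge $uv$. Then $h=O(t)$ and $\sigma_{uv}=t$, so $g_{T,T'}=t+O(t^2)$ by Eq.~(\ref{eq:expansion}). Thus $g_{T,T'}$ is a nonzero rational function of $\theta$, and by (A3) the pair is not dropped. The second claim follows from the previous paragraph with $G'=G$.

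\emph{(b)} If $(T,T')$ drops $uv$, then by (A3), $g_{T,T'}$ is identically zero as a function of $\theta$. Let $(u,a,v)$ be a triple. Starting from $\theta_0$, give the value $t$ to the parameters of $ua$ and $av$. Then $\sigma_{ua}$ and $\sigma_{av}$ are $t+O(t^2)$, and the variables outside the triple are uncorrelated with those in it. Moreover $\sigma_{uv}=\nu t^2$, where $\nu=0$ for a collider and $\nu=1$ otherwise. Eq.~(\ref{eq:expansion}) gives
\[
0=(\nu-1_{a\in P\cup P'})\,t^2+O(t^3),
\]
which proves the claim.

\emph{(c)} The replication defined by $G'$ drops all pairs that are not adjacent in $G'$. By (a), none of them is in $E$.

\section{Proof of Proposition~\ref{prop:short}}\label{app:screening}

We use Appendix~\ref{app:linkage} on the directed part of $G$, with $B=\pa(u)$. The selection below is a matroid analogue of sparse certificates for graph connectivity~\cite{nagamochi}.

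\paragraph{Selection}
Call a set $U$ \emph{robust} if $\cl(U\setminus F)=\cl(U)$ for every $F$ with $|F|\leqslant k$. The empty set is robust. A union of two robust sets $U$ and $U'$ is robust, because $\cl((U\cup U')\setminus F)$ contains both $U$ and $U'$.

We scan $V$ in a topological order and select some vertices. On reaching $v$, let $U_v$ be the union of all robust sets of previously selected vertices, and let $X_v=\cl(U_v)$. We select $v$ if and only if $v\notin X_v$. Let $W$ be the set of selected vertices.

The sets $X_v$ increase along the scan. A selected vertex is not in $\cl(\varnothing)$, so it has a path to $B$. Hence all vertices of $W$ come strictly before $u$.

\paragraph{Size of $W$}
Let $U\subset W$ be nonempty, with last element $w$. Suppose that $\rho(U\setminus F)=\rho(U)$ whenever $|F|\leqslant k+1$. Then $U\setminus\{w\}$ is robust and its closure contains $w$. This gives $w\in X_w$, which contradicts the selection of $w$.

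Thus the rank of any nonempty subset of $W$ can be lowered by deleting at most $k+1$ elements. Starting from $W$, we reach the empty set after at most $\rho(W)\leqslant k$ such deletions. Hence $|W|\leqslant k(k+1)$.

\paragraph{Instruments for $w\in W$}
Split $\pa(w)$ into $A=\pa(w)\cap X_w$ and $A'=\pa(w)\setminus X_w$.

If $a\in A'$, then $a\notin X_a$, because $X_a\subset X_w$. So $a$ was selected before $w$. It is not a spouse of $w$, since $G$ is bow-free.

The vertices of $A$ have the child $w\notin X_w$, so $A\subset K(X_w)$. Since $U_w$ is robust and $|\spo(w)|\leqslant k$, we have $X_w=\cl(U_w\setminus\spo(w))$. By Lemma~\ref{lem:cut}, some $Y'\subset U_w\setminus\spo(w)$ is linked onto $A$ by paths contained in $X_w$. These paths avoid $A'$.

Adding the paths of length zero at $A'$, we see that $Y_w=Y'\cup A'$ is linked onto $\pa(w)$. It consists of vertices selected before $w$, none of them a spouse of $w$.

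\paragraph{Instruments for $u$}
Let $b\in B$. If $b\in W$, then $b\in W\setminus\spo(u)$, since $G$ is bow-free. Otherwise $b\in X_b=\cl(U_b\setminus\spo(u))$. In both cases $b\in\cl(W\setminus\spo(u))$. Thus $\rho(W\setminus\spo(u))=|B|$, and some $Y_u\subset W\setminus\spo(u)$ is linked onto $B$.

\paragraph{The scheme}
List the triples $(w,\pa(w),Y_w)$, for $w\in W\cup\{u\}$, in the order of the scan. By Lemma~\ref{lem:instrument} and induction, this scheme computes $r_w$ at each step. Its output is $(u,\pa(u),r_u)$.

It remains to count its vertices. A parent of $w\in W$ lies in $W$ or in $K(X_w)$. The sets $X_w$, $w\in W$, are nested, closed, and different from $V$. Distinct ones therefore have distinct ranks in $\{0,\dots,k-1\}$. By Lemma~\ref{lem:cut}, the sets $K(X_w)$ contain at most $k(k-1)/2$ vertices in total. Counting also $W$, $B$ and $u$, the size is at most
\[
\tfrac12k(k-1)+k(k+1)+k+1=N .
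\]

\section{Proofs for the two-step procedure}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\paragraph{Correctness}
Every accepted candidate $(u,P,e)$ satisfies $e=e_T$ for a fit $T$ with regressors $P$. Indeed, by induction on the order of acceptance, its witnesses are residuals of fits $T_a$ that do not have $u$ as a regressor. These form a fit $T$. The vector $e$ solves the linear system of $T$, which is invertible by Proposition~\ref{prop:onesided}. Hence Eq.~(\ref{eq:drop}) never removes a true edge, and $E\subset\hat E^\cap$.

Conversely, all candidates $(u,\pa(u),r_u)$ are in $\mathcal{L}$, by Proposition~\ref{prop:short}. For $a\in\pa(u)$, we have $u\notin\pa(a)$ and $\langle r_a,r_u\rangle=0$. By induction along a topological order, all these candidates are accepted. They remove every pair outside $E$, which proves (a).

For each $uv\notin E$, keep one pair of candidates that removes it, and let $T,T'$ be their trees of witnesses. Proposition~\ref{prop:onesided}(b) gives the status of every triple $(u,a,v)$, which proves (b).

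Let $g_{uv}=g_{T,T'}$. It is computed by a circuit that solves at most one linear system, of size at most $k$, for each accepted candidate. By Eq.~(\ref{eq:expansion}), its differential at $I$ is $d\sigma_{uv}$. The common zeros of the $g_{uv}$ near $I$ thus form a manifold of dimension $p+|E|$. By Proposition~\ref{prop:onesided}(b), this manifold contains all points of $\M(G)$ near $I$.

The map $\theta\mapsto\Sigma$ has differential $d\Lambda+d\Lambda^\top+d\Omega$ at $\theta_0$, which is injective because $G$ is bow-free. Since $\theta$ also has dimension $p+|E|$, the image of this map contains a neighborhood of $I$ in the manifold. This proves (c).

\paragraph{Running time}
A scheme is specified by a set of at most $N$ vertices and a sequence of at most $N$ triples in that set. Each triple has at most $(N+1)^{2k+1}$ possible values. There are thus at most $L=2^{O(k^3\log(2k))}p^N$ schemes, each of cost polynomial in $k$.

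We compute the inner products of all pairs of candidates. Each time a candidate is accepted, one pass over $\mathcal{L}$ records the candidates for which it is a witness. One more pass over all pairs checks Eq.~(\ref{eq:drop}). The total cost is $L^2$ times a polynomial in $k$, and $2N=3k^2+3k+2$.

\subsection{Proof of Proposition~\ref{prop:orientation}}\label{app:orientation}

The status of every triple is known, except for the $\tau$ undecided ones. We try all $2^\tau$ possible sets $\mathcal{C}$ of colliders.

For a given $\mathcal{C}$, say that an edge is \emph{marked at} $b$ if it belongs to a triple of $\mathcal{C}$ with middle vertex $b$. Start with $A=V$. For $b\in A$, let $H_b$ be the set of edges that are marked at $b$ or join $b$ to another vertex of $A$. Choose $b\in A$ such that any two edges of $H_b$ form a triple of $\mathcal{C}$. Put an arrowhead at $b$ on the edges of $H_b$ and a tail at $b$ on its other edges, remove $b$ from $A$, and repeat. If there is no such $b$, discard $\mathcal{C}$.

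Every edge receives an arrowhead at the endpoint that is removed first. The result $G'$ is therefore a bow-free graph with skeleton $E$, and its set of colliders is exactly $\mathcal{C}$. We compute the residuals of the fits defined by $G'$, take them as the rows of $I-\Lambda'$, and set $\Omega'=(I-\Lambda')\Sigma(I-\Lambda')^\top$. By construction, $\Omega'$ vanishes on the directed edges. We return $G'$ if $\Omega'$ also vanishes on all pairs outside $E$. Any returned answer is then a representation of $\Sigma$, and each trial costs $O(p^4)$ operations.

It remains to show that the trial succeeds when $\mathcal{C}$ is the set of colliders of $G$. A vertex $b\in A$ with no child in $A$, in the graph $G$, can always be chosen, because all edges of $H_b$ have an arrowhead at $b$ in $G$. So a graph $G'$ is produced.

We conclude with the argument of~\cite{nowzohour} for graphs with the same skeleton and colliders. For small edge parameters, the diagonal of $\Omega$ can be chosen to give unit variances. Wright's rule~\cite{wright} then states that $\sigma_{uv}$ is the sum, over all collider-free paths between $u$ and $v$, of the products of their edge parameters. These paths are the same in $G$ and $G'$. Rescaling the variables shows that every parameter of $G$ near $\theta_0$ gives a matrix in $\M(G')$.

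The fits defined by $G'$ are well defined near $I$, so they recover these representations. For $uv\notin E$, the rational function $\Omega'_{uv}$ of $\theta$ thus vanishes near $\theta_0$. It therefore vanishes identically, and in particular at the true parameter.

\section{Proof of Proposition~\ref{prop:samples}}\label{app:samples}

The run on $\Sigma$ tests finitely many rational functions. They are analytic near $\Sigma$, since we divide only by quantities that have been found nonzero. If Eq.~(\ref{eq:consensus}) gives the right answer for each of them, the two runs coincide. It is thus enough to consider one function $\varphi$. We write $\Sigma_i^*=\hat\Sigma^{1/2}S_i\hat\Sigma^{1/2}$, where the $S_i$ are second-moment matrices of standard Gaussian samples, independent of each other and of the data.

Suppose that $\varphi(\Sigma)\neq0$. By continuity, Eq.~(\ref{eq:consensus}) holds when $\hat\Sigma$ is in a small fixed neighborhood of $\Sigma$ and all $S_i$ are in a small fixed neighborhood of $I$. By Bernstein's inequality and the union bound, this fails with probability at most $C(m+1)e^{-cn}$, for some constants $C,c>0$. This tends to zero.

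Suppose that $\varphi(\Sigma)=0$. If $\varphi$ is identically zero, then Eq.~(\ref{eq:consensus}) fails, as it should. Otherwise, let $q$ be the first nonzero homogeneous term of its Taylor expansion at $\Sigma$, of degree $d\geqslant1$. Fix an integer $m_0$. By the central limit theorem,
\[
n^{d/2}\big(\varphi(\hat\Sigma),\varphi(\Sigma_1^*),\dots,\varphi(\Sigma^*_{m_0})\big)\ \longrightarrow\ \big(q(Z),q(Z+Z_1),\dots,q(Z+Z_{m_0})\big)
\]
in distribution. Here $Z,Z_1,\dots,Z_{m_0}$ are independent copies of a Gaussian matrix whose support is the set of all symmetric matrices.

Once $m\geqslant m_0$, a wrong answer implies $|\varphi(\Sigma_i^*)|\leqslant2|\varphi(\hat\Sigma)|$ for all $i\leqslant m_0$. This condition is closed and invariant under scaling. The upper limit of its probability is therefore at most
\[
\mathbb{E}\big[\pi(Z)^{m_0}\big],\qquad\text{where}\quad \pi(z)=\mathbb{P}\big(|q(z+Z_1)|\leqslant2|q(z)|\big).
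\]
Since $q$ is unbounded and $Z_1$ has full support, $\pi(z)<1$ for every $z$. We let $m_0\to\infty$ and conclude by dominated convergence.

\end{document}
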